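# Convergence and Stagnation of Conjugate Direction Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Herzog and Wollner extended the conjugate gradient (CG) method to self-adjoint positive operator equations in reflexive Banach spaces, with the duality mapping as a nonlinear preconditioner. We study its error for solvable equations without assuming coercivity. The main result is that the limited-memory variant can fail to converge in $\ell^p$ and $L^p$ for every $p\in(1,\infty)\setminus\{2\}$. For each memory size $L\ge1$ there is an equation with a compact operator for which the residuals tend to zero while the energy error never drops below 99% of its initial value. The same can happen when the most recent $\lceil\theta k\rceil$ directions are kept in step $k$, for any fixed $0<\theta<1$. In contrast, steepest descent, periodic restarts and full orthogonalization converge in energy whenever the space and its dual are strictly convex. For full orthogonalization we prove an error bound of order $1/k+s(X)/\sqrt k$, where $s(X)$ is the skewness of the space. This order is sharp in $\ell^p$ and $L^p$, where for $p\ne2$ the iterates can nevertheless be unbounded.

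Keywords: conjugate direction method; limited memory; duality mapping; skewness

MSC: 65J10, 65F10, 46B20

## 1 Introduction

We are concerned with the iterative solution of

$$Ax=b \tag{1.1}$$

in a real reflexive Banach space $X$. Throughout, $X$ and $X^*$ are strictly convex. The operator $A\in\mathcal L(X,X^*)$ is self-adjoint with $\langle Ax,x\rangle>0$ for $x\ne0$, and (1.1) has a solution $\bar x$. We call such a pair $(A,\bar x)$ a *problem* in $X$.

The energy norm is $\|x\|_A=\langle Ax,x\rangle^{1/2}$. Iterates converge to $\bar x$ in this norm exactly when they form a minimizing sequence for $\frac12\langle Ax,x\rangle-\langle b,x\rangle$.

For $1<p<\infty$, the duality mapping $J_p:X\to X^*$ is determined by

$$\langle J_px,x\rangle=\|x\|^p,\qquad \|J_px\|=\|x\|^{p-1}.$$

It is an odd bijection. Its inverse is the duality mapping of $X^*$ for the conjugate exponent $q$. We write $J=J_2$.

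Herzog and Wollner [2016] obtain search directions by $A$-orthogonalizing $J^{-1}r^k$, where $r^k$ is the residual, against all previous directions or against the last $L$ of them. Their motivation is to solve Newton systems of optimal control problems in $L^p$ efficiently as the mesh is refined. They prove $r^k\to0$ for all these variants. For coercive $A$ they also prove a linear rate of steepest descent type, and they ask for a theory that reflects the influence of the memory.

Coercive operators exist only if $X$ is isomorphic to a Hilbert space, and without coercivity a small residual does not control the error. In the spaces for which the method was designed, their analysis therefore leaves open whether the error tends to zero at all. We show that the answer depends on the memory in a non-monotone way.

1. Full orthogonalization reduces the energy error like $1/k+s(X)/\sqrt k$, where $s(X)$ is the skewness of Fitzpatrick and Reznick [1983] (Theorem 3.2).
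2. Steepest descent and periodically restarted methods converge in energy at an algebraic rate (Theorem 3.3).
3. In $\ell^p$ and $L^p$, the rate in item 1 is sharp. For $p\ne2$, the iterates can be unbounded (Theorems 4.3 and 4.4).
4. In $\ell^p$ and $L^p$ with $p\ne2$, for every finite $L\ge1$ there is a problem on which the limited-memory method does not converge in energy. Even retaining the most recent 99% of all directions does not ensure convergence (Theorem 5.1).

The last statement is the main result. It also covers the Fletcher–Reeves and Polak–Ribière recurrences, and it holds for some norms arbitrarily close to that of $\ell^2$. It concerns the worst case, so it is compatible with the favorable experiments of Herzog and Wollner [2016].

The introduction of that paper announces weak convergence of the iterates, while its Corollary 3.2 identifies their weak accumulation points. Item 3 shows that there need not be any.

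We next discuss related work. Algebraically, the method is the flexible CG method of Axelsson and Vassilevski [1991], Golub and Ye [1999] and Notay [2000]. For positive definite matrices, Knyazev and Lashuk [2007] show that adversarially chosen variable preconditioners can slow it down to the linear rate of steepest descent. Güttel and Nyman [2026] give a sharp bound for flexible GMRES. In our examples the preconditioner is fixed by the space, and the truncated method fails on problems on which steepest descent converges. Heber et al. [2016] prove weak convergence of a different truncated method, whose updates are performed in $X^*$.

Full orthogonalization and steepest descent are close to the orthogonal and the pure greedy algorithm. The rates $k^{-1/2}$ and $k^{-1/6}$ for those algorithms are due to DeVore and Temlyakov [1996], and Theorem 3.3 extends their argument to cycles of several steps. The proof of Theorem 3.2 adapts the summation of orthogonal residuals in Nemirovsky and Yudin [1983].

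Our examples prescribe the run first and construct the operator afterwards, as Greenbaum et al. [1996] do for GMRES. Turning a vector slowly through infinitely many orthogonal directions is a device known from weak greedy algorithms and alternating projections; see Temlyakov [2000] and Hundal [2004]. The new points are that such a rotation is compatible with exact conjugacy over long windows, and that it can be produced by the duality mapping of a given space.

Section 2 states the method, and Section 3 contains the convergence results. Section 4 gives the lower bounds for full orthogonalization. The limited-memory variant is treated in Section 5.

## 2 The Conjugate Direction Method and Its Memory Rules

A *memory rule* is a sequence of integers with $L_0=0$ and $0\le L_{k+1}\le L_k+1$.

**Algorithm 2.1** (Conjugate Direction Method with Memory Rule $(L_k)$).

1. Set $r^0:=b-Ax^0$ and $k:=0$.
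2. If $r^k=0$, stop. Otherwise set $z^k:=J^{-1}r^k$ and
$$d^k:=z^k-\sum_{i=k-L_k}^{k-1}\frac{\langle Ad^i,z^k\rangle}{\langle Ad^i,d^i\rangle}\,d^i .$$
3. Set $\alpha^k:=\langle r^k,d^k\rangle/\langle Ad^k,d^k\rangle$.
4. Set $x^{k+1}:=x^k+\alpha^kd^k$ and $r^{k+1}:=r^k-\alpha^kAd^k$.
5. Increase $k$ by one and return to step 2.

*Full orthogonalization* is the rule $L_k=k$, and the *limited-memory method* is $L_k=\min\{k,L\}$. These are Algorithms 2.1 and 4.1 of Herzog and Wollner [2016]. The rule $L_k=k\bmod m$ *restarts* every $m$ steps, and $m=1$ gives steepest descent.

We write $E_k=\|x^k-\bar x\|_A^2$. If the algorithm stops, all later iterates are understood to equal $\bar x$.

**Lemma 2.2.** With full orthogonalization, the following properties hold.

1. $x^k-x^0\in\operatorname{span}\{z^0,\dots,z^{k-1}\}$, and $\langle r^k,z^j\rangle=0$ for $j<k$.
2. $\langle r^j,\bar x-x^k\rangle=E_{\max\{j,k\}}$ for all $j,k$.
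3. $\|r^k\|^2\le\|A\|\,(E_k-E_{k+1})$.

*Proof:* The vectors $d^0,\dots,d^{k-1}$ and $z^0,\dots,z^{k-1}$ have the same span, so part (1) follows from [Herzog and Wollner, 2016, Lemma 2.3].

For $k\le j$, part (1) gives $\langle r^j,x^j-x^k\rangle=0$, and part (2) follows. The case $k>j$ follows by self-adjointness.

Finally, $\langle r^k,d^k\rangle=\|r^k\|^2$ and $\|d^k\|_A^2\le\|z^k\|_A^2\le\|A\|\|r^k\|^2$. Inserting these into $E_k-E_{k+1}=\langle r^k,d^k\rangle^2/\|d^k\|_A^2$ gives part (3). □

The *skewness* of $X$ is

$$s(X)=\sup_{\|x\|=\|y\|=1}\big(\langle Jx,y\rangle-\langle Jy,x\rangle\big)\in[0,2].$$

Fitzpatrick and Reznick [1983] show that $s(X^*)=s(X)$, and that $s(X)=0$ if and only if $X$ is a Hilbert space. The next lemma is the form in which nonlinearity of the duality mapping enters our examples.

**Lemma 2.3.** Let $s(X)>0$ and $1<p<\infty$. There is a random vector $\eta$ with at most three values, all in the unit ball of $X$, such that

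$$\mathbb E\eta=0\qquad\text{and}\qquad\|\mathbb EJ_p\eta\|\ge s(X)/9 .$$

*Proof:* Choose unit vectors $x,y$ with $\langle Jx,y\rangle-\langle Jy,x\rangle>8s(X)/9$, and put $x_t=(1-t)x+ty$. Let $\eta_t$ take the values $x$, $y$, $-x_t$ with probabilities $(1-t)/2$, $t/2$, $1/2$. Then $\mathbb E\eta_t=0$.

Since $\langle J_px_t,y-x\rangle$ is the derivative of $\|x_t\|^p/p$, its integral over $[0,1]$ vanishes. Hence

$$4\sup_t\|\mathbb EJ_p\eta_t\|\ge\int_0^1\langle2\,\mathbb EJ_p\eta_t,\,y-x\rangle\,dt=\tfrac12\big(\langle Jx,y\rangle-\langle Jy,x\rangle\big)>\tfrac49s(X).\qquad\square$$

## 3 Convergence Analysis

We first need a substitute for the Pythagorean theorem.

**Lemma 3.1.** Let $f_0,\dots,f_{k-1}\in X^*\setminus\{0\}$ satisfy $\langle f_l,J^{-1}f_j\rangle=0$ for $l>j$. Then

$$\Big\|\sum_jf_j\Big\|\le\Big(2\sum_j\|f_j\|^2\Big)^{1/2}+s(X)\sum_j\|f_j\| .$$

*Proof:* Put $S_j=\sum_{l\ge j}f_l$ and $Q_j=(2\sum_{l\ge j}\|f_l\|^2)^{1/2}$. We prove

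$$\|S_j\|\le Q_j+s(X)\sum_{l\ge j}\|f_l\|$$

by backward induction, starting from $S_k=0$. In the induction step we may assume $\|S_j\|>Q_j$. By the definition of skewness,

$$\langle f_j,J^{-1}S_j\rangle\le\langle S_j,J^{-1}f_j\rangle+s(X)\|f_j\|\|S_j\|=\|f_j\|^2+s(X)\|f_j\|\|S_j\| .$$

Insert this into $\|S_j\|^2=\langle S_{j+1}+f_j,J^{-1}S_j\rangle$ and divide by $\|S_j\|$. This gives

$$\|S_j\|\le\|S_{j+1}\|+\|f_j\|^2/Q_j+s(X)\|f_j\| .$$

The step is completed by $\|f_j\|^2/Q_j=(Q_j^2-Q_{j+1}^2)/(2Q_j)\le Q_j-Q_{j+1}$. □

**Theorem 3.2.** With full orthogonalization, for every problem and all $k\ge1$,

$$\|x^k-\bar x\|_A\le\Big(\frac{\sqrt2}{k}+\frac{s(X)}{\sqrt k}\Big)\|A\|^{1/2}\|x^0-\bar x\| .$$

*Proof:* We may assume $E_k>0$. Put

$$\Sigma=\sum_{j<k}(j+1)E_j,\qquad K=\|A\|\,\|x^0-\bar x\|^2\big(\sqrt2+s(X)\sqrt k\big)^2 .$$

By Lemma 2.2, the functionals $f_j=(j+1)r^j$ satisfy the hypothesis of Lemma 3.1, and $\Sigma=\langle\sum_jf_j,\bar x-x^0\rangle$. Lemma 3.1, the Cauchy–Schwarz inequality and part (3) of Lemma 2.2 give

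$$\Sigma^2\le K\sum_{j<k}(j+1)^2(E_j-E_{j+1})=K\Big(\sum_{j<k}(2j+1)E_j-k^2E_k\Big)\le K(2\Sigma-k^2E_k).$$

Therefore $k^2E_k\le2\Sigma-\Sigma^2/K\le K$. □

**Theorem 3.3.** With restarts every $m\ge1$ steps, for every problem and all $n\ge0$,

$$\|x^{nm}-\bar x\|_A\le(n+1)^{-1/(2^{m+2}-2)}\,\|A\|^{1/2}\|x^0-\bar x\| .$$

*Proof:* We may assume $E_{nm}>0$. Put $R_n=\|x^{nm}-\bar x\|$ and $\mu=2^m-1$.

Consider the first cycle. Write $\tau=1-E_m/E_0$ and $x^m-x^0=\sum_{j<m}c_jz^j/\|z^j\|$. By Lemma 2.2, for $i<m$ we have $E_i\le R_0\|r^i\|$ and $\langle r^i,x^m-x^0\rangle=E_i-E_m$. Since $r^i$ annihilates $z^j$ for $j<i$, it follows that

$$|c_i|\le\sum_{j>i}|c_j|+\frac{E_i-E_m}{\|r^i\|}\le\sum_{j>i}|c_j|+R_0\tau .$$

Backward induction gives $\sum_j|c_j|\le\mu R_0\tau$. Thus

$$R_1\le(1+\mu\tau)R_0\le(1-\tau)^{-\mu}R_0 .$$

The same argument applies to each cycle, so $R_nE_{nm}^{\mu}$ is nonincreasing in $n$.

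The first step of cycle $n$ reduces $E_{nm}$ by at least $E_{nm}^2/(\|A\|R_n^2)$. For $u_n=E_{nm}/(\|A\|R_0^2)\le1$ and $a=2\mu+1$, we obtain

$$u_{n+1}\le u_n-u_n^2(u_n/u_0)^{2\mu}\le u_n(1-u_n^a).$$

Hence $u_{n+1}^{-a}\ge u_n^{-a}+1$, and $u_n\le(n+1)^{-1/a}$. □

We do not claim that the exponent in Theorem 3.3 is sharp.

## 4 Lower Bounds for Full Orthogonalization

The examples are constructed in the following class of spaces.

**Assumption 4.1.** $X\ne\{0\}$ is separable and isometric to $\ell^p(X)$ for some $1<p<\infty$.

This holds for $\ell^p(Y)$ whenever $Y\ne\{0\}$ is separable and satisfies our standing assumptions. Examples are $\ell^p$, the space $L^p(\Omega)$ on a domain $\Omega\subset\mathbb R^d$, and $\ell^2(Y)$ for a smooth, strictly convex plane $Y$ arbitrarily close to the Euclidean one.

Under Assumption 4.1, any finite or countable $\ell^p$-sum of spaces $L^p(\Omega_i;X)$ over finite probability spaces $\Omega_i$ is isometric to $X$. We may therefore construct problems in such sums. Their duality mapping $J_p$ acts pointwise in each summand.

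### 4.1 Prescribing a Run

Let $H$ be a Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Given vectors $e_k\in H$ with strictly decreasing norms, we use the notation

$$F_k=|e_k|^2,\quad\sigma_k=\sqrt{F_k-F_{k+1}},\quad y_k=\frac{e_k-e_{k+1}}{\sigma_k^2},\quad\zeta_k=y_k-y_{k-1},\tag{4.1}$$

where $y_{-1}=0$. The $e_k$ will represent the errors in the energy inner product.

**Lemma 4.2.** Let $X$ be separable and $n\le\infty$. Suppose that $T\in\mathcal L(X,H)$ and $\bar x,w_k\in X$, $0\le k<n$, have the following properties.

1. $T\bar x=e_0$ and $Tw_k=\zeta_k$.
2. $w_k$ is a positive multiple of $J^{-1}T^*e_k$.
3. $T$ is injective on the closed span $W$ of $\bar x$ and the $w_k$.

Then there is a problem $(A,\bar x)$ with $\|A\|\le2\|T\|^2$, where $A$ is compact if $T$ is, such that the following holds. Suppose that a memory rule satisfies $L_k\ge1$ for $k\ge1$, and that for all $k<n$,

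$$(e_i,e_j)=F_j\qquad\text{whenever }k-L_k\le i\le j\le k+1.\tag{4.2}$$

Then the first $n$ steps of Algorithm 2.1 with $x^0=0$ produce

$$x^k=\sum_{j<k}(F_j-F_k)\,w_j,\qquad r^k=T^*e_k,\qquad E_k=F_k.\tag{4.3}$$

*Proof:* By separability, there are $\pi_1,\pi_2,\ldots$ in the unit ball of $X^*$ whose common kernel is $W$. Put

$$Ax=T^*Tx+\|T\|^2\sum_{m\ge1}2^{-m}\langle\pi_m,x\rangle\,\pi_m .$$

This operator agrees with $T^*T$ on $W$. By property (3), $\langle Ax,x\rangle>0$ for $x\ne0$.

Let $h_k=w_0+\dots+w_k$, so that $Th_k=y_k$. Assume inductively that $x^k\in W$, that $T(\bar x-x^k)=e_k$, and that $d^i$ is a positive multiple of $h_i$ for $i<k$. Then $r^k=T^*e_k$, so $z^k$ is a positive multiple of $w_k=h_k-h_{k-1}$, where $h_{-1}=0$.

By (4.2), the vectors $y_{k-L_k},\dots,y_k$ are pairwise orthogonal. Step 2 of the algorithm therefore removes exactly the term $-h_{k-1}$, and $d^k$ is a positive multiple of $h_k$.

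Moreover, (4.2) gives $(e_k,y_k)=1$ and $|y_k|^2=\sigma_k^{-2}$. The line search yields $x^{k+1}=x^k+\sigma_k^2h_k$, whence $T(\bar x-x^{k+1})=e_{k+1}$. Summing the updates proves (4.3). □

### 4.2 Sharpness and Unbounded Iterates

In this subsection, $F_j$ decreases to zero and $e_j=\sum_{l\ge j}\sigma_lu_l$ for an orthonormal basis $(u_l)$ of $H$. Then (4.2) holds for full orthogonalization, and $(e_i,\zeta_j)=\delta_{ij}$. Given functionals $f_j$ that tend to zero, we put

$$Tx=\sum_j\sigma_j^{-1}\langle f_j-f_{j+1},x\rangle\,u_j .$$

In the finite case, the last $F_j$ and the last $f_j$ are zero. If $T$ is bounded, then $T^*e_j=f_j$, and property (1) of Lemma 4.2 reduces to

$$\langle f_i,w_j\rangle=\delta_{ij},\qquad\langle f_i,\bar x\rangle=F_i.\tag{4.4}$$

We also use a form of Khintchine's inequality. Let $\xi_j$ be independent copies of a centered random vector $\xi\not\equiv0$ with at most three values, each of norm at most 2. For $1<r<\infty$,

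$$c(\xi)\Big(\sum_jb_j^2\Big)^{1/2}\le\Big\|\sum_jb_j\xi_j\Big\|_{L^r}\le C_r\Big(\sum_jb_j^2\Big)^{1/2},\qquad c(\xi)>0.\tag{4.5}$$

Both bounds follow from the scalar Marcinkiewicz–Zygmund inequalities. For the lower one, apply a functional. For the upper one, write $\xi=\sum_v(1_{\{\xi=v\}}-\mathbb P(\xi=v))\,v$.

**Theorem 4.3.** Let Assumption 4.1 hold. There is $c_p>0$, depending only on $p$, with the following property. For every $k\ge1$ there is a problem with $\bar x\ne0$ on which full orthogonalization with $x^0=0$ gives

$$\|x^k-\bar x\|_A\ge c_p\Big(\frac1k+\frac{s(X)}{\sqrt k}\Big)\|A\|^{1/2}\|\bar x\| .$$

*Proof:* Let $\eta\not\equiv0$ be a centered random vector with at most three values in the unit ball of $X$. Put $\mu=\mathbb EJ_p\eta$ and $\gamma=\mathbb E\|\eta\|^p$. Take independent copies $\eta_0,\dots,\eta_{2k-1}$ on a finite probability space $\Omega$, and work in $L^p(\Omega;X)$. For $j<2k$ set

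$$F_j=2k-j,\qquad f_j=F_jJ_p\eta_j,\qquad w_j=\frac{\eta_j}{\gamma F_j},$$

and let $F_{2k}=0$, $f_{2k}=0$. Property (2) of Lemma 4.2 holds, and independence gives $\langle f_i,w_j\rangle=\delta_{ij}$. With $c_{-1}=0$ we have

$$T^*\sum_jc_ju_j=\mu\sum_jc_j+\sum_j(c_j-c_{j-1})F_j\,(J_p\eta_j-\mu).$$

Thus (4.5) implies $\|T\|\le C_pk$.

There are two ways to satisfy the second condition in (4.4).

- Take $\eta=\pm v$ with equal probabilities and $\|v\|=1$, and put $\bar x=\sum_j\eta_j$. Then $\|\bar x\|\le C_p\sqrt k$.
- If $s(X)>0$, take $\eta$ from Lemma 2.3, and let $\bar x$ be the constant function $J^{-1}\mu/\|\mu\|^2$. Then $\|\bar x\|\le9/s(X)$.

The vectors $e_0,\zeta_0,\dots,\zeta_{k-1}$ are linearly independent, so property (3) holds with $n=k$. Lemma 4.2 gives $E_k=k$ and $\|A\|^{1/2}\le\sqrt2\,C_pk$. Taking the better of the two choices proves the claim. □

**Theorem 4.4.** Let Assumption 4.1 hold, and suppose that $X$ is not a Hilbert space. There is a problem with compact $A$ on which full orthogonalization with $x^0=0$ gives $\|x^k\|\to\infty$.

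*Proof:* Take $\eta$ from Lemma 2.3, define $\mu,\gamma$ as above, and choose $v$ with $\langle\mu,v\rangle=1$. Split $\mathbb N_0$ into consecutive blocks $I_0,I_1,\ldots$ with $|I_m|=16^m$. Let the finite probability space $\Omega_m$ carry independent copies $\eta_j$, $j\in I_m$.

We work in the $\ell^p$-sum of the spaces $L^p(\Omega_m;X)$. For $j\in I_m$ put

$$F_j=4^{-j},\qquad f_j=2^mF_jJ_p\eta_j,\qquad w_j=\frac{\eta_j}{2^m\gamma F_j},$$

with $f_j$ and $w_j$ supported in the $m$-th summand. Let the $m$-th component of $\bar x$ be the constant $2^{-m}v$. Then (4.4) and property (2) hold. Since $\|f_j\|\le(j+1)4^{-j}$ and $\sigma_j\ge2^{-j-1}$, the series defining $T$ converges in operator norm, and $T$ is compact.

To check property (3), let $w\in W$. Its $m$-th component has the form $2^{-m}(cv+\sum_{j\in I_m}c_j\eta_j)$. Taking expectations shows that $c$ does not depend on $m$. If $Tw=0$, then $\langle f_j,w\rangle=0$, so $c_j=-c/\gamma$ for all $j$. By (4.5), the norms of the components then grow like $|c|2^m$. Hence $c=0$ and $w=0$.

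Lemma 4.2 now applies with $n=\infty$. For $k>\max I_m$, the $m$-th component of $x^k$ is

$$2^{-m}\gamma^{-1}\sum_{j\in I_m}(1-4^{j-k})\,\eta_j .$$

By (4.5), its norm is at least a fixed positive multiple of $2^m$. □

## 5 Stagnation of the Limited-Memory Variant

We now state the main result.

**Theorem 5.1.** Let Assumption 4.1 hold, and suppose that $X$ is not a Hilbert space. Let $L\ge1$, $0\le\theta<1$, $0<\delta<1$ and $\nu\ge2$. There is a problem with compact $A$ such that, for every memory rule with

$$1\le L_k\le L+\theta k\qquad(k\ge1),\tag{5.1}$$

the iterates of Algorithm 2.1 with $x^0=0$ satisfy, for all $k\ge1$,

$$\|x^k-\bar x\|_A\ge(1-\delta)\|x^0-\bar x\|_A,\qquad\|r^k\|\le k^{-\nu},\qquad\|x^k-\bar x\|\ge k^\nu .$$

The idea is that truncation constrains the Gram matrix of the errors only near its diagonal; see (4.2). This leaves room for the error to rotate slowly with almost no loss of length. By (4.1), the preconditioned residuals correspond to second differences of the errors. The rotation therefore changes the products $\langle r^i,z^j\rangle$ only slightly, and a nonlinear duality mapping can absorb the change.

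### 5.1 Prescribing the Duality Products

In a Hilbert space, every matrix $(\langle Jv_i,v_j\rangle)$ is symmetric. The following lemma removes this restriction near the identity matrix.

**Lemma 5.2.** Let $X$ be as in Theorem 5.1. There is $\varepsilon>0$ with the following property. Let $G$ be a matrix on a countable index set, with unit diagonal and finitely many nonzero entries in each row and column, such that

$$\sum_{i\ne j}|G_{ij}|^p\le\varepsilon\qquad\text{for every }j.\tag{5.2}$$

Then there are unit vectors $v_j\in X$ with $\langle Jv_i,v_j\rangle=G_{ij}$.

Moreover, to each $w$ in their closed span belongs a bounded sequence $(c_j)$ with $\langle Jv_i,w\rangle=\sum_jG_{ij}c_j$ for all $i$. This sequence vanishes only if $w=0$.

*Proof:* Apply Lemma 2.3 to $X^*$ and $q$, map the resulting random vector by $J_p^{-1}$, and rescale. This gives a finitely valued random vector $\eta$ in $X$ with

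$$\mathbb EJ_p\eta=0,\qquad v:=\mathbb E\eta,\qquad\|v\|=1 .$$

For each $i$, let a finite probability space $\Omega_i$ carry independent copies $\eta_{ij}$ of $\eta$, one for each $j\ne i$ with $G_{ij}\ne0$. We work in the $\ell^p$-sum of all $L^p(\Omega_i;X)$ and of further copies $X_i$ of $X$. Define the components of $v_j$ to be

- the constant $v/2$ on $\Omega_j$,
- the function $2^{p-1}G_{ij}\eta_{ij}$ on $\Omega_i$, for $i\ne j$ with $G_{ij}\ne0$,
- the vector $\lambda_jv$ in $X_j$,

and zero elsewhere. Here $\lambda_j>0$ is chosen to make $\|v_j\|=1$, that is,

$$\lambda_j^p=1-2^{-p}-2^{p(p-1)}\,\mathbb E\|\eta\|^p\sum_{i\ne j}|G_{ij}|^p .$$

For small $\varepsilon$, the right-hand side is at least $1/2$.

Let $i\ne j$. On $\Omega_n$ with $n\ne i$, the component of $Jv_i=J_pv_i$ is centered and independent of the component of $v_j$. It contributes nothing to $\langle Jv_i,v_j\rangle$, and neither do the summands $X_n$. The contribution of $\Omega_i$ is

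$$\langle2^{1-p}J_pv,\,2^{p-1}G_{ij}v\rangle=G_{ij}.$$

For $w$ in the closed span, write its component in $X_j$ as $c_j\lambda_jv$. Then $|c_j|\le2\|w\|$. Each summand meets only finitely many $v_j$, so $w=\sum_jc_jv_j$ holds in each summand. Since $Jv_i$ is supported in finitely many summands, the remaining assertions follow. □

### 5.2 A Slowly Rotating Error

Fix a smooth function $\varphi:[0,1]\to[0,\pi/2]$ that equals $0$ on $[0,\frac13]$ and $\pi/2$ on $[\frac23,1]$. With the unit vectors $\mathbf u_n$ of $\ell^2$, define

$$g(t)=\cos\varphi(t-n)\,\mathbf u_n+\sin\varphi(t-n)\,\mathbf u_{n+1},\qquad n\le t\le n+1 .$$

This is a smooth curve of unit vectors with bounded derivatives, and $g(t)\perp g(t')$ for $|t-t'|\ge2$.

Fix also a smooth even function $\omega$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $t,t'\ge1$ put

$$F(t)=1+\frac1t,\qquad\psi(t,t')=\omega(t^4-t'^4)\,\big(1-(g(t),g(t'))\big),$$

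$$K(t,t')=F(\max\{t,t'\})\,\big[(g(t),g(t'))+\psi(t,t')\big].$$

By construction,

$$K(t,t')=F(\max\{t,t'\})\ \text{ if }|t^4-t'^4|\le1,\qquad K(t,t')=0\ \text{ if }|t-t'|\ge2.\tag{5.3}$$

The first property will give conjugacy within the memory window. The second makes distant errors orthogonal. The next lemma shows that $K$ is a Gram kernel.

**Lemma 5.3.** Let $N$ be sufficiently large, and let $N=t_0<t_1<\cdots$ tend to infinity. There are vectors $e_k$, spanning a dense subspace of a Hilbert space $H$, with $(e_i,e_j)=K(t_i,t_j)$. There are also $\phi_k\in H$ with

$$(\phi_k,e_i)=\delta_{ki},\qquad|\phi_k|\le\sqrt2\,(\sigma_k^{-1}+\sigma_{k-1}^{-1}).$$

Here $\sigma_k^2=F(t_k)-F(t_{k+1})$, and the term $\sigma_{k-1}^{-1}$ is omitted for $k=0$.

*Proof:* For a finitely supported sequence $(c_i)$, put $U(t)=\sum_{t_i\le t}c_ig(t_i)$. Since $F(t)=1+\int_t^\infty\tau^{-2}d\tau$,

$$\sum_{i,j}c_ic_jF(\max\{t_i,t_j\})\,(g(t_i),g(t_j))\ge\int_N^\infty|U(t)|^2\,\frac{dt}{t^2}.\tag{5.4}$$

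To estimate the contribution of $\psi$, consider the operator-valued function

$$\Psi(t,t')=F(\max\{t,t'\})\,\psi(t,t')\;g(t)\otimes g(t').$$

It is $C^2$, because $1-(g(t),g(t'))=\frac12|g(t)-g(t')|^2$ vanishes to second order on the diagonal. It is supported in the symmetric strip $|t^4-t'^4|\le2$, on which $|t-t'|\le2t^{-3}$.

On this strip, the two factors of $\psi$ satisfy the following bounds.

| factor | value | first derivatives | mixed derivative |
|---|---|---|---|
| $1-(g(t),g(t'))$ | $O(t^{-6})$ | $O(t^{-3})$ | $O(1)$ |
| $\omega(t^4-t'^4)$ | $O(1)$ | $O(t^3)$ | $O(t^6)$ |

The remaining factors of $\Psi$ and their derivatives are bounded off the diagonal. Thus $\|\partial_t\partial_{t'}\Psi\|\le C$, with $C$ independent of $N$.

The strip has finite area, and $\Psi(t_i,t_j)=\int_{t_i}^\infty\int_{t_j}^\infty\partial_t\partial_{t'}\Psi\,dt'dt$. Consequently,

$$\Big|\sum_{i,j}c_ic_jF(\max\{t_i,t_j\})\,\psi(t_i,t_j)\Big|=\Big|\iint\big(U(t),\partial_t\partial_{t'}\Psi\,U(t')\big)\,dt'dt\Big|\le4C\int_N^\infty|U(t)|^2\,\frac{dt}{t^3}.$$

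The last step uses $2|U(t)||U(t')|\le|U(t)|^2+|U(t')|^2$ and the width of the strip. For $N\ge8C$, comparison with (5.4) gives

$$\sum_{i,j}c_ic_jK(t_i,t_j)\ge\frac12\int_N^\infty|U(t)|^2\,\frac{dt}{t^2}=\frac12\sum_k\sigma_k^2|U(t_k)|^2 .$$

So the matrix $(K(t_i,t_j))$ is positive semidefinite, and the vectors $e_k$ exist.

Finally, $|c_k|=|U(t_k)-U(t_{k-1})|$, where $U(t_{-1}):=0$. The last inequality therefore bounds the functional $\sum_ic_ie_i\mapsto c_k$ as claimed, and $\phi_k$ is its Riesz representative. □

We now choose the sampling points. For a large integer $N$, set

$$\beta=1+\log\frac1{1-\theta},\qquad\hat k=k+e^{\beta N^4},\qquad t_k=\big(\beta^{-1}\log\hat k\big)^{1/4}.$$

Let $e_k,\phi_k$ be given by Lemma 5.3, and use the notation (4.1). Thus $F_k=1+1/t_k$. From here on, $C$ denotes constants independent of $N$ and of all indices.

Since $dt_k/dk=(4\beta t_k^3\hat k)^{-1}$, the number $\sigma_k^2$ is comparable to $(\hat k\,t_k^5)^{-1}$. Also $|y_k|=\sigma_k^{-1}$ by (5.3). Hence

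$$|\phi_k|+|y_k|+|\zeta_k|\le C\,\hat k^{1/2}t_k^{5/2}.\tag{5.5}$$

**Lemma 5.4.** For sufficiently large $N$, the following properties hold.

1. Condition (4.2) holds for every memory rule satisfying (5.1).
2. $(e_j,\zeta_j)=1$, and $(e_i,\zeta_j)=0$ if $|t_i-t_j|\ge3$.
3. $|(e_i,\zeta_j)|\le C\,t_j^5/\hat j$ for all $i\ne j$.

*Proof:*

1. For $k-L_k\le i\le j\le k+1$ and large $N$,
$$\frac{\hat j}{\hat i}\le\frac{k+1+e^{\beta N^4}}{(1-\theta)k-L+e^{\beta N^4}}\le\frac e{1-\theta}=e^\beta .$$
Thus $t_j^4-t_i^4\le1$, and (5.3) applies.

2. Part (1) gives $(e_j,y_j)=1$ and $(e_j,y_{j-1})=0$. The second assertion follows from (5.3) and $t_{k+1}-t_k\le1$.

3. Write $K(t,t')=F(\max\{t,t'\})-D(t,t')$, where
$$D(t,t')=F(\max\{t,t'\})\,\big(1-\omega(t^4-t'^4)\big)\big(1-(g(t),g(t'))\big).$$
This function vanishes near the diagonal and is therefore smooth. Put $V_i(\tau)=\tau^2\partial_\tau D(t_i,\tau)$. Direct differentiation gives $|V_i'(\tau)|\le C\tau^8$. By Cauchy's mean value theorem,
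$$(e_i,y_j)=\frac{K(t_i,t_j)-K(t_i,t_{j+1})}{F(t_j)-F(t_{j+1})}=1_{\{i\le j\}}+V_i(\tau_{ij})$$
for some $\tau_{ij}\in(t_j,t_{j+1})$. For $j\ge1$ and $i\ne j$, it follows that
$$|(e_i,\zeta_j)|\le Ct_j^8\,(t_{j+1}-t_{j-1})\le Ct_j^5/\hat j .$$
It remains to treat $j=0$. Recall that $g$ is constant on $[N,N+\frac13]$, and let $\tau\in[t_0,t_1]$. If $t_i\le N+\frac13$, then $D(t_i,\tau)=0$. Otherwise $\omega(t_i^4-\tau^4)=0$, and $D(t_i,\tau)$ is again independent of $\tau$. Hence $(e_i,\zeta_0)=\delta_{i0}$. □

### 5.3 Proof of the Main Result and Consequences

*Proof of Theorem 5.1:* Put $\varrho_k=\hat k^{-\nu}$. These numbers will be the residual norms.

*Step 1: The matrix $G$.* For $i,j\ge0$ define

$$G_{ij}=\frac{\varrho_j}{\varrho_i}\,(e_i,\zeta_j).$$

By Lemma 5.4, the diagonal entries equal one, and each row and column has finite support.

If $G_{ij}\ne0$, then $|t_i-t_j|<3$, so $|\log(\hat i/\hat j)|\le Ct_j^3$. Column $j$ therefore has at most $\hat j\,e^{Ct_j^3}$ nonzero entries, and each of them satisfies $\varrho_j/\varrho_i\le e^{Ct_j^3}$. Using part (3) of Lemma 5.4 and $\hat j=e^{\beta t_j^4}$, we obtain

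$$\sum_{i\ne j}|G_{ij}|^p\le\exp\big(-(p-1)\beta\,t_j^4+Ct_j^3\big).$$

Since $t_j\ge N$, condition (5.2) holds for large $N$. We fix such an $N$ with $N/(N+1)\ge(1-\delta)^2$.

To obtain the solution, we add one more index $*$ and put

$$G_{**}=1,\qquad G_{*j}=0,\qquad G_{i*}=\frac{\varrho_*}{\varrho_i}\,(e_i,e_0)\qquad(i,j\ge0).$$

The new column has finite support by (5.3). It satisfies (5.2) if $\varrho_*>0$ is small enough.

*Step 2: The operator $T$.* Take $v_*,v_0,v_1,\ldots$ from Lemma 5.2, and define

$$\bar x=\frac{v_*}{\varrho_*},\qquad w_j=\frac{v_j}{\varrho_j},\qquad Tx=\sum_{k\ge0}\varrho_k\langle Jv_k,x\rangle\,\phi_k .$$

By (5.5) and $\nu\ge2$, the series converges in operator norm, so $T$ is compact. We have $T^*e_i=\varrho_iJv_i$, which gives property (2) of Lemma 4.2. Furthermore,

$$(e_i,Tw_j)=\frac{\varrho_i}{\varrho_j}G_{ij}=(e_i,\zeta_j),\qquad(e_i,T\bar x)=(e_i,e_0).$$

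Since the $e_i$ have dense span, property (1) follows.

*Step 3: Injectivity.* Let $w\in W$ with $Tw=0$. Take the bounded sequence $(c_j)$ from Lemma 5.2, and put $a_j=\varrho_jc_j$, including $j=*$. For every $i\ge0$,

$$0=\varrho_i\langle Jv_i,w\rangle=\Big(e_i,\ a_*e_0+\sum_{j\ge0}a_j\zeta_j\Big).$$

By (5.5), the series converges absolutely and may be summed by parts. Hence

$$a_*e_0+\sum_{j\ge0}\frac{a_j-a_{j+1}}{\sigma_j^2}\,(e_j-e_{j+1})=0 .$$

Testing successively with $\phi_0,\phi_1,\ldots$ gives $a_j-a_{j+1}=-a_*\sigma_j^2$ for all $j$. Since $a_j\to0$, this means $a_j=-a_*/t_j$. But $a_j=O(\hat j^{-\nu})$, while $t_j$ grows only logarithmically. Therefore $a_*=0$, all $c_j$ vanish, and $w=0$.

*Step 4: The run.* Lemma 4.2 and part (1) of Lemma 5.4 now give a problem with compact $A$. On it, every memory rule satisfying (5.1) produces

$$E_k=1+\frac1{t_k}\ge\frac N{N+1}\,E_0,\qquad\|r^k\|=\hat k^{-\nu}.$$

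The last assertion follows from $1\le E_k=\langle r^k,\bar x-x^k\rangle\le\|r^k\|\,\|x^k-\bar x\|$. □

**Corollary 5.5.** Under Assumption 4.1, the following are equivalent.

1. $X$ is a Hilbert space.
2. For some finite $L\ge1$, the limited-memory method converges in energy on every problem.
3. With full orthogonalization, the iterates are bounded on every problem.
4. With full orthogonalization, $\|x^k-\bar x\|_A\le o(k^{-1/2})\,\|A\|^{1/2}\|x^0-\bar x\|$ holds uniformly over all problems.

*Proof:* Theorems 5.1, 4.4 and 4.3 show that each of (2), (3) and (4) implies (1).

In a Hilbert space, all these methods coincide with CG, so Theorem 3.2 gives (2) and (4). The vectors $z^j$ are then orthogonal, and Lemma 2.2 together with Bessel's inequality gives

$$\|x^k-x^0\|^2=\sum_{j<k}\frac{(E_j-E_k)^2}{\|r^j\|^2}\le\sum_{j<k}\frac{\langle r^j,\bar x-x^0\rangle^2}{\|r^j\|^2}\le\|\bar x-x^0\|^2 .$$

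This proves (3). □

**Remark 5.6.**

1. *Other short recurrences.* The run in Theorem 5.1 satisfies $\langle r^{k-1},z^k\rangle=0$ and $z^k=\|r^k\|^2w_k$. Consequently,
$$d^k=z^k+\frac{\|r^k\|^2}{\|r^{k-1}\|^2}\,d^{k-1}.$$
The Fletcher–Reeves and Polak–Ribière methods with preconditioner $J^{-1}$ and exact line search therefore generate the same stagnating iterates.

2. *Discretizations.* For $X=\ell^p$ with $p\ne2$, the proof of Lemma 5.2 works with scalar-valued summands. Up to scaling, let $J_p\eta$ take the values $2$ and $-1$ with probabilities $\frac13$ and $\frac23$. Then $\bar x$, the iterates and the residuals all have finite support. Any given number of steps is thus reproduced by a finite section of $A$, which is a positive definite matrix. So the number of steps needed to halve the energy error is unbounded under refinement of a single problem.

3. *Sobolev spaces.* Theorems 4.4 and 5.1 carry over to every separable $\widetilde X$ that satisfies the standing assumptions and contains $X$ as the range of a norm-one projection $P$. Indeed, $J_{\widetilde X}^{-1}P^*r=J_X^{-1}r$. Hence $P^*AP+(I-P)^*B(I-P)$ produces the same run, for any compact, self-adjoint, positive and injective $B$. This applies to $W^{1,p}(\Omega)$ and $W_0^{1,p}(\Omega)$, $p\ne2$, with the norm $(\int|u|^p+|\nabla u|^p)^{1/p}$. There, disjointly supported unit vectors $\chi_n$ span $\ell^p$, and $Pu=\sum_n\langle J\chi_n,u\rangle\chi_n$ has norm one.

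4. *A safeguard.* Besides restarting, one may let $x^{k+1}$ minimize the energy error over $x^0+V_k$, where $V_k$ is any finite dimensional subspace containing $z^k$ and $x^k-x^0$. This is the free relaxation of Temlyakov [2008]. It restores $\langle r^k,\bar x-x^0\rangle=E_k$, so that $E_k-E_{k+1}\ge E_k^2/(\|A\|\|x^0-\bar x\|^2)$. Hence $E_k\le\|A\|\|x^0-\bar x\|^2/(k+1)$ can be guaranteed with constant storage.
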